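\documentclass[12pt, letterpaper]{article}
\usepackage{mathptmx,amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage[sort&compress,numbers]{natbib}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bth}{\hat{\boldsymbol{\theta}}_{\lambda}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Consistency for Penalized Maximization of the Center-Adjusted AUC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meisner, Parikh and Kerr combine biomarkers in a multicenter study by maximizing a smoothed center-adjusted AUC, with a penalty for variation among centers. Their main theorem states that the fitted combination is asymptotically optimal. We give a short, self-contained proof. After one normal coordinate is appended to the data, the true, empirical and smoothed AUCs all become probabilities of half-spaces. One elementary lemma then controls sampling error for all combinations and tuning parameters at once, and one inequality handles the penalty. The statement itself needs a correction: we show by example that it can fail when a biomarker is discrete, because an approximation quoted in the original proof does not follow from the stated conditions. We obtain the full conclusion whenever that approximation holds. We also obtain it directly for continuously distributed biomarkers and, under the original conditions alone, when the tuning parameter is scaled by the coefficient of the continuous biomarker.

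\textbf{Short title:} Consistency of penalized aAUC maximization
\end{abstract}

\section{Introduction}

When a biomarker study enrolls patients at several centers, a useful combination should separate cases from controls within centers, and should do so about equally well in all of them. Meisner, Parikh and Kerr~\cite{mpk} built both aims into one smooth objective function and applied it to the early diagnosis of acute kidney injury. Their Theorem 1 justifies the method in large samples: the penalized performance of the fitted combination approaches the best possible value.

The proof in \cite{mpk}, which is the only one we know of, imports four convergence results. Three of them concern the center-specific AUCs, the adjusted AUC and the weights, and come from \cite{mpk2}. The fourth concerns smoothing and is attributed to Ma and Huang~\cite{ma}. The proof carries these through the penalty by way of an intermediate objective function, two quadratic expansions and eleven remainder terms.

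We give a proof that needs none of these results or expansions. Its tools are Chebyshev's inequality, dominated convergence and compactness of the sphere. It also shows that the theorem, read literally, is false when ties can occur. We therefore prove a bound that holds under the original conditions, deduce the original conclusion in every setting where the original argument is valid, and give a counterexample to the unqualified statement.

\section{Background}

Write $D=1$ for a case and $D=0$ for a control. Let $\bX^c_D$ and $\bX^c_{\bar D}$ be the $p$-dimensional biomarker vectors of an independent case and control from center $c$, and put $\bV^c=\bX^c_D-\bX^c_{\bar D}$.

\subsection{Center-adjusted AUC}

The area under the receiver operating characteristic curve (AUC) for the combination $\bt^\top\bX$ in center $c$ is $AUC_c(\bt)=P(\bt^\top\bV^c>0)$. Averaging with the weights $w_c=P(C=c\mid D=1)$, where $C$ denotes center, gives the adjusted AUC of Janes and Pepe~\cite{janes}, $aAUC(\bt)=\sum_c w_cAUC_c(\bt)$.

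\subsection{Smooth AUC approximations}

To permit gradient-based optimization, the indicator $1(v>0)$ in the empirical AUC is often replaced by a sigmoid~\cite{ma} or by $\Phi(v/h)$, where $\Phi$ is the standard normal distribution function~\cite{lin}. Much of this literature, including \cite{ma}, removes scale invariance by fixing one coefficient; see \cite{chen} for discussion. In \cite{mpk} the norm is fixed instead. For a given $h$, these are different smoothings.

We use the identity $\Phi(v/h)=P(v+hG>0)$, where $G$ is standard normal. Viewing smoothing as added noise is the idea behind induced smoothing~\cite{brown,zhang}. Ustimenko and Prokhorenkova~\cite{ustimenko} use it for ranking losses, and they observe that ties can make the smoothed problem inconsistent. A related consistency theorem for the true positive rate~\cite{mcpk} excludes ties through a Lipschitz condition on the distribution function of every combination.

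\subsection{Half-spaces}

Uniform convergence of empirical measures over half-spaces is classical~\cite{wolfowitz,rao}. So are the ideas of deriving it from convergence on individual sets and of treating mass on lower-dimensional subspaces separately~\cite{gaenssler,elker}. Lemma~\ref{lem} is a result of this type, and we claim no novelty for it. We prove it in full so that the argument does not rest on empirical process theory.

\section{Methods}

The population has $M\le\infty$ centers, each with prevalence strictly between 0 and 1. As in \cite{mpk}, the sampled centers are labeled $1,\dots,m$; the labels and the sample sizes $n_c$ are treated as fixed. Center $c$ contributes $n^c_D$ cases and $n^c_{\bar D}$ controls, with differences $\bV^c_{ij}=\bX^c_{Di}-\bX^c_{\bar Dj}$. Let $n_D=\sum_c n^c_D$ and $\hat w_c=n^c_D/n_D$. We set $\hat w_c=0$ for $c>m$, and give the sampled centers equal weights if $n_D=0$.

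\subsection{Direct maximization and penalization}

The empirical and smoothed AUCs in center $c$ are
\[
\widehat{AUC}_c(\bt)=\frac{1}{n^c_Dn^c_{\bar D}}\sum_{i,j}1(\bt^\top\bV^c_{ij}>0),\qquad
R^c(\bt)=\frac{1}{n^c_Dn^c_{\bar D}}\sum_{i,j}\Phi(\bt^\top\bV^c_{ij}/h_c).
\]
For a center with no case--control pair, they may be given any value in $[0,1]$. The tuning parameters $h_c>0$ tend to zero in probability, at any rate. They may depend on the data, as in \cite{mpk}, and also on $\bt$ if the convergence is uniform in $\bt$. With $aR_n=\sum_c\hat w_cR^c$, the sample and population criteria are
\begin{align*}
\tilde Q_n(\bt;\lambda)&=aR_n(\bt)-\lambda\sum_{c=1}^m\hat w_c\{R^c(\bt)-aR_n(\bt)\}^2,\\
Q(\bt;\lambda)&=aAUC(\bt)-\lambda\sum_{c=1}^M w_c\{AUC_c(\bt)-aAUC(\bt)\}^2.
\end{align*}

\subsection{Asymptotic results}

Limits are taken as $n_c\to\infty$ and $m\to M$ with $\sqrt{n_c}/m\to\infty$. The conditions of \cite{mpk} are as follows.
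\begin{enumerate}
\item[(A1)] Centers, and subjects within centers, are sampled at random.
\item[(A2)] $\sum_{c=1}^m|E(\hat w_c)-w_c|\to0$.
\item[(A3)] Observations are independent, and identically distributed within each center. For some index $k$, the conditional distribution of $X^c_k$ given the other biomarkers has an everywhere positive Lebesgue density.
\item[(A4)] No proper linear subspace of $\mathbb R^p$ contains the support of any $\bX^c$.
\item[(A5)] $\tilde Q_n(\cdot\,;\lambda)$ and $Q(\cdot\,;\lambda)$ attain their maxima on $B=\{\bt:\|\bt\|=1,\ \theta_k\ne0\}$.
\end{enumerate}
As in the original proof, $\bth$ is a maximizer of $\tilde Q_n$ on $B$. Let $P_c$ be the distribution of $(\bV^c,G)$, where $G$ is an independent standard normal variable. The smoothing bias in center $c$ is
\[
b_c(\bt)=\left|P_c\{(v,g):\bt^\top v+h_cg>0\}-AUC_c(\bt)\right|.
\]

\begin{theorem}\label{thm}
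Under (A1)--(A5), for every fixed $\lambda\ge0$,
\begin{equation}\label{bound}
0\le\sup_{\bt\in B}Q(\bt;\lambda)-Q(\bth;\lambda)\le(1+4\lambda)\sum_{c=1}^Mw_c\,b_c(\bth)+o_p(1).
\end{equation}
Moreover,
\begin{equation}\label{goal}
\sup_{\bt\in B}Q(\bt;\lambda)=Q(\bth;\lambda)+o_p(1)
\end{equation}
if each center satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $R^c(\bth)-\widehat{AUC}_c(\bth)=o_p(1)$;
\item[(b)] there are no ties, that is, $P(\bt^\top\bV^c=0)=0$ for every unit vector $\bt$;
\item[(c)] $h_c/|\theta_k|$, evaluated at $\bth$, is $o_p(1)$.
\end{enumerate}
\end{theorem}

Appendix A contains the proof. It first bounds the sampling error in each center by a supremum over half-spaces in $\mathbb R^{p+1}$. It then uses the fact that each criterion depends on the center-specific AUCs only through two weighted moments.

Theorem 1 of \cite{mpk} asserts (\ref{goal}) under (A1)--(A5) alone. Its proof quotes, for every center, the approximation
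\begin{equation}\label{quoted}
\sup_{\bt\in B}|R^c(\bt)-\widehat{AUC}_c(\bt)|=o_p(1).
\end{equation}
Since (\ref{quoted}) implies (a), our theorem includes everything that argument establishes. Cases (b) and (c) presuppose no such approximation. Case (b) holds whenever the biomarkers have a joint density, as in the simulation models specified in \cite{mpk}. Case (c) allows discrete biomarkers. It holds automatically if $h_c$ is replaced by $h_c|\theta_k|$, which amounts to smoothing under the normalization $|\theta_k|=1$. For that version of the estimator, (A1)--(A5) alone give (\ref{goal}).

\section{Results}

Some qualification of (\ref{goal}) is unavoidable. Consider finitely many identical centers, all sampled, with equal sample sizes and a common nonrandom tuning parameter $h\to0$. In each center let
\begin{equation}\label{example}
\bX=(\varepsilon,1)+D\mathbf U,\qquad
\mathbf U\text{ uniform on }\mathcal U=\{(300,0),\,(-3,0),\,(\tfrac12,1),\,(\tfrac12,-1)\},
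\end{equation}
where $D\sim\mbox{Bernoulli}(1/2)$, $\varepsilon\sim N(0,1/2)$ and $\mathbf U$ are independent. The first biomarker is continuous and the second takes three values.

\begin{proposition}\label{prop}
For every $\lambda\ge0$, model (\ref{example}) satisfies (A1)--(A5) with $k=1$. However, $\sup_BQ>0.596$, while $Q(\bth;\lambda)<0.501$ with probability tending to one.
\end{proposition}

The calculation is in Appendix B. The fitted combination gives the continuous biomarker a vanishing coefficient. Among pairs tied on the discrete biomarker, smoothing can then award almost full credit for a large correct difference and almost half credit for a small incorrect one. The true AUC awards no partial credit.

\section{Discussion}

Two observations account for the shorter proof. First, the tuning parameter is just another coefficient of a linear combination, so one lemma covers the smoothed and empirical AUCs together, including data-dependent tuning. Second, a variance is a Lipschitz function of two bounded moments, so the penalty requires no separate asymptotic analysis. The proof does not use (A4) or the positivity of the density in (A3). The rate $\sqrt{n_c}/m\to\infty$ matters only as the regime in which (A2) is assumed.

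Like the original theorem, ours concerns a global maximizer and a fixed $\lambda$, and it gives no rate of convergence. The counterexample does not affect the use of the method with jointly continuous biomarkers. When categorical predictors are included, scaling the tuning parameter by $|\theta_k|$ restores the guarantee.

\section*{Appendix A}

Write $H(u)=\{z:u^\top z>0\}$. Statements about suprema may be read in outer probability.

\begin{lemma}\label{lem}
Let $P$ be a probability measure on $\mathbb R^d$, and let $\hat P$ be a sequence of random probability measures with $\hat P(A)-P(A)=o_p(1)$ for each Borel set $A$. Then $\sup_u|(\hat P-P)\{H(u)\}|=o_p(1)$.
\end{lemma}

\begin{proof}
For a linear subspace $L$, let $\Delta(L)=\sup_u|(\hat P-P)\{L\cap H(u)\}|$. We show that $\Delta(L)=o_p(1)$ by induction on $\dim L$, starting from $\Delta(\{0\})=0$. By projection and scaling, it suffices to take the supremum over unit vectors $u\in L$.

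Fix $\epsilon>0$ and a unit vector $v\in L$. The set $W=\{z\in L:0<|v^\top z|\le\delta\|z\|\}$ decreases to the empty set as $\delta\downarrow0$, so choose $\delta>0$ with $P(W)<\epsilon$. If $\|u-v\|<\delta$, then $u^\top z$ and $v^\top z$ have the same sign whenever $|v^\top z|>\delta\|z\|$. Outside $W$, therefore, $L\cap H(u)$ is the disjoint union of $L\cap H(v)$ and $L\cap v^\perp\cap H(u)$. Hence
\[
|(\hat P-P)\{L\cap H(u)\}|\le|(\hat P-P)\{L\cap H(v)\}|+\Delta(L\cap v^\perp)+\hat P(W)+P(W).
\]
The right side does not involve $u$, and by induction it is at most $2\epsilon+o_p(1)$. Finitely many such neighborhoods cover the unit sphere of $L$. Thus $\Delta(L)\le2\epsilon+o_p(1)$ for every $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
\textit{Sampling error.} Let $\hat P_c$ be the product of the empirical distribution of the $\bV^c_{ij}$ and the standard normal distribution. Then
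\begin{equation}\label{lift}
R^c(\bt)=\hat P_c\{H(\bt,h_c)\},\quad
\widehat{AUC}_c(\bt)=\hat P_c\{H(\bt,0)\},\quad
AUC_c(\bt)=P_c\{H(\bt,0)\}.
\end{equation}
Put $\Delta_c=\sup_u|(\hat P_c-P_c)\{H(u)\}|$, with $\Delta_c=1$ if center $c$ supplies no pair. By (\ref{lift}), $|R^c(\bt)-AUC_c(\bt)|\le\Delta_c+b_c(\bt)$.

Fix $c$ and a Borel set $A$. Given the outcomes, $\hat P_c(A)$ is an average over pairs of $[0,1]$-valued terms with mean $P_c(A)$, and two terms are independent unless they share a subject. Its conditional variance is thus at most $1/n^c_D+1/n^c_{\bar D}=o_p(1)$. Chebyshev's inequality and Lemma~\ref{lem} give $\Delta_c=o_p(1)$.

The counts $n^c_D$ and $n_D$ are sums of independent Bernoulli variables, so both have variance at most $E(n_D)$, and $E(n_D)\to\infty$. Dividing both counts by $E(n_D)$ and applying Chebyshev's inequality gives $\hat w_c-E(n^c_D)/E(n_D)=o_p(1)$. This difference is bounded, so its mean also tends to zero, and (A2) yields $\hat w_c-w_c=o_p(1)$. Since both sets of weights sum to one, Scheff\'e's argument~\cite{scheffe} gives
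\[
r_n:=\sum_c|\hat w_c-w_c|+\sum_cw_c\Delta_c=\sum_c\{2(w_c-\hat w_c)^++w_c\Delta_c\}=o_p(1).
\]
Indeed, each term of the last sum is $o_p(1)$ and at most $3w_c$, so the tail is uniformly small even if $M=\infty$.

\medskip
\textit{Penalization.} Both criteria have the form $\mu_1+\lambda\mu_1^2-\lambda\mu_2$, where $\mu_j=\sum_c\hat w_cR^c(\bt)^j$ for $\tilde Q_n$ and $\mu_j=\sum_cw_cAUC_c(\bt)^j$ for $Q$. Let $b(\bt)=\sum_cw_cb_c(\bt)$. Because $|x^2-y^2|\le2|x-y|$ on $[0,1]$, the two versions of $\mu_j$ differ by at most $j\{r_n+b(\bt)\}$ for $j=1,2$, and so
\[
|\tilde Q_n(\bt;\lambda)-Q(\bt;\lambda)|\le(1+4\lambda)\{r_n+b(\bt)\}.
\]
Apply this at $\bth$ and at a fixed maximizer $\bt^*\in B$ of $Q$. As $\tilde Q_n(\bt^*;\lambda)\le\tilde Q_n(\bth;\lambda)$,
\begin{equation}\label{basic}
0\le Q(\bt^*;\lambda)-Q(\bth;\lambda)\le(1+4\lambda)\{2r_n+b(\bt^*)+b(\bth)\}.
\end{equation}

\medskip
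\textit{Smoothing bias.} Since $b_c\le1$, the tail argument used for $r_n$ lets us treat one center at a time. Adding $hG$ can change the sign of $\bt^\top\bV^c$ only if $|\bt^\top\bV^c|\le h|G|$. Hence $b_c(\bt)\le\tau_c(\bt,h_c)$, where $\tau_c(\bt,h)=P(|\bt^\top\bV^c|\le h|G|)$.

Let $F$ be the conditional distribution function of the $k$th component of $\bX^c_D$ given its other components. The existence of a conditional density in (A3) survives conditioning on the event $D=1$, which has positive probability. So $F$ is continuous, and therefore uniformly continuous. Conditioning on those other components, $\bX^c_{\bar D}$ and $G$ shows that, for $\bt\in B$,
\begin{equation}\label{rho}
\tau_c(\bt,h)\le\rho_c(h/|\theta_k|),\qquad\rho_c(t)=E\sup_x\{F(x+2t|G|)-F(x)\}.
\end{equation}
By dominated convergence, $\rho_c(t)\to0$ as $t\to0$. Thus $b(\bt^*)=o_p(1)$, and (\ref{basic}) proves (\ref{bound}).

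For (\ref{goal}) it remains to check that $b_c(\bth)=o_p(1)$. Under (a), this follows from $b_c\le|R^c-\widehat{AUC}_c|+2\Delta_c$, a consequence of (\ref{lift}). Under (b), dominated convergence gives $\tau_c(\bt_j,t_j)\to0$ whenever unit vectors $\bt_j$ converge and $t_j\to0$; by compactness, $\sup_{\|\bt\|=1}\tau_c(\bt,h)\to0$ as $h\to0$. Under (c), it follows from (\ref{rho}).
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Proposition \ref{prop}]
Here $\bV^c$ is distributed as $\mathbf U+(Z,0)$, with $Z$ standard normal and independent of $\mathbf U$. In every center, therefore,
\begin{equation}\label{formula}
S(\bt,h):=P_c\{H(\bt,h)\}=\frac14\sum_{u\in\mathcal U}\Phi\left(\frac{\bt^\top u}{\sqrt{\theta_1^2+h^2}}\right).
\end{equation}
The population penalty vanishes, so $Q(\bt;\lambda)=S(\bt,0)$ on $B$. With $s=\theta_2/\theta_1$ and $\eta=\Phi(300)-\Phi(3)\approx0.00135$, this reads
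\begin{equation}\label{true}
Q(\bt;\lambda)=\frac12+\frac{\operatorname{sign}(\theta_1)}4\left\{\eta+\Phi(s+\tfrac12)-\Phi(s-\tfrac12)\right\}.
\end{equation}
The maximum is attained at $(1,0)$ and lies between $0.596$ and $0.597$.

\medskip
\textit{The conditions.} Condition (A1) holds by design, and (A2) holds because $E(\hat w_c)=1/M=w_c$ by symmetry. Given $X_2$, the distribution of $X_1$ is a normal mixture, which gives (A3). The support of $\bX$ consists of three parallel lines, which gives (A4).

For (A5), it remains to show that the maximum of $\tilde Q_n$ on the unit circle almost surely avoids $(0,\pm1)$. We may suppose that every center has a case and a control, since otherwise the criterion in \cite{mpk} is undefined. At either point, the derivative of $\tilde Q_n$ along the circle, parameterized by $\theta_1$, is
\[
\sum_c\frac{a_c}{h\,n^c_Dn^c_{\bar D}}\sum_{i,j}\Phi'(V^c_{ij,2}/h)\,V^c_{ij,1},\qquad a_c=\hat w_c\{1-2\lambda(R^c-aR_n)\}.
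\]
The $a_c$ sum to one, and at these points they depend only on the outcomes and the second biomarker. Given those data, the derivative is a nonzero linear form in the values of the first biomarker, which have a joint density. It is therefore almost surely nonzero, as required.

\medskip
\textit{The fitted combination.} Since $\Delta_c=o_p(1)$ in each of the finitely many centers, $\tilde Q_n(\bt;\lambda)=S(\bt,h)+o_p(1)$ uniformly in $\bt$. Let $\bt_h$ be the unit vector with $\theta_1=h/\sqrt{9999}$ and $\theta_2>0$, so that $\theta_1/\sqrt{\theta_1^2+h^2}=1/100$. By (\ref{formula}),
\[
S(\bt_h,h)\to\tfrac14\{\Phi(3)+\Phi(-0.03)+1+0\}>0.62.
\]
On the other hand, for each fixed $\delta>0$, (\ref{rho}) gives $S(\bt,h)\le0.597+o(1)$ uniformly over $|\theta_1|\ge\delta$. The first coordinate of $\bth$ must therefore tend to zero in probability. Then $|s|\to\infty$ in probability at $\bth$, and (\ref{true}) gives $Q(\bth;\lambda)\le\frac12+\eta/4+o_p(1)$, where $\frac12+\eta/4<0.501$.
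\end{proof}

For $M=1$, the last paragraph applies unchanged to a data-dependent $h=o_p(1)$ that does not vary with $\bt$, such as the rule recommended in \cite{mpk}. In that case (A5) holds with probability tending to one, because $S\{(0,\pm1),h\}=1/2$.

\end{document}
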